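# AN ALMOST EVERYWHERE ENVELOPE THEOREM FOR PROGRAMS WITH FINITELY MANY OBJECTIVES AND PARAMETERS

Claude

*Autonomous unpublished manuscript*

We study programs with finitely many objectives and parameters, whose decision variables and constraints lie in arbitrary Banach spaces and whose weighted problems are solvable for an open set of weights. The vector of optimal objective values is proved to be Fréchet differentiable at almost every pair (weight, parameter) at which the scalar envelope formula holds with a quadratic remainder. Its derivative is computed from the ordinary Lagrange multipliers of the unperturbed program. For convex programs with finitely many constraints, a variable right-hand side and uniformly $C^{1,1}$ dependence on the other parameters, no regularity of solutions or multipliers has to be assumed. Examples show that the quadratic order and both dimension restrictions in the main theorem are needed.

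## 1. INTRODUCTION

An efficient solution $x_p$ of a program with vector objective $f$ and constraint $g(x,p)\le0$ is usually selected by minimizing $Tf$, where $T$ is a positive linear map. The scalar envelope theorem (see Milgrom and Segal [12]) describes how $Tf(x_p)$ varies with $p$. It says nothing about the component of $F(p)=f(x_p)$ in $\operatorname{Ker}T$, which records how the variation is shared among the objectives.

Balbás, Fernández and Jiménez Guerra [2, Theorem 12] obtained, for convex and for differentiable programs in Banach spaces, the formula
$$(dF)_p\,q=\hat T^{-1}TR_p\,\partial_pg(x_p,p)\,q-\pi\,(dR)_p(q)(e).$$
Here $\pi$ is a projection onto $\operatorname{Ker}T$, $\hat T$ is the restriction of $T$ to $\operatorname{Ker}\pi$, and $e$ is a fixed vector. The operator multiplier $R_p$ satisfies $\pi R_p(e)=-\pi F(p)$ by definition, and it is assumed to be differentiable in $p$. The differentiability of $\pi F$ is therefore part of the hypothesis, and the last term of the formula is the derivative of $\pi F$ itself.

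Jiménez Guerra, Melguizo and Muñoz-Bouzo [9] and García and Melguizo Padial [7] extended the theorem to sets of optimal values by means of set-valued derivatives. The answer again involves the sensitivity of a multiplier to the parameter. Another line of work (Tanino [20], García-Castaño and Melguizo Padial [8], Bao and Cao [3]) differentiates the whole efficient set, without following the point selected by $T$. That point can be followed by the implicit function theorem (Fiacco [6]), under second order and nondegeneracy conditions.

Our purpose is to prove the differentiability of $F$ instead of assuming it. Let $T=\lambda$ be a scalar weight, and suppose that the weighted problems are solvable for an open set of weights. Let $L(\lambda,p)$ be an ordinary multiplier and put $M=L\,\partial_pg$. Theorem 11 concerns finitely many objectives and parameters. It states that $F$ is differentiable at almost every $(\lambda,p)$ at which the scalar envelope formula has a quadratic remainder, and that
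$$h(\partial_pF\,q)=(\partial_\lambda M\,h)(q)\qquad\text{for all }h\text{ and }q,$$
where $\partial_\lambda M$ is an approximate differential. The right-hand side involves only one value of $p$. The remainder condition follows from calmness of $L$ in $p$ and a second order estimate on the data, together with calmness of the solutions in the differentiable case. For the convex programs described in the abstract it holds almost everywhere automatically. Unlike the result of [2], Theorem 11 is an almost everywhere statement. A pointwise version in arbitrary Banach spaces, under stronger hypotheses, is given in Theorem 14.

For twice continuously differentiable value functions the last identity is Samuelson's reciprocity relation [19]. When $g$ is jointly convex, the value function is a saddle function, and almost everywhere differentiability of $F$ follows from results of Rockafellar [17, 18] and Mignot [11]. We borrow from them the use of monotone operators, but here there is no convexity in $p$, and the estimates hold only pointwise on a measurable set. Separate second order information of this kind is insufficient for general functions, as Mykhaylyuk and Plichko [15] showed in answer to a problem of Mazur. Mixed derivatives may also exist and differ on a set of positive measure (Tolstov's examples, see [13]). The uniqueness of the optimal vector for almost every weight in a fixed program is known; see Klemenc and Scagliotti [10].

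Section 3 establishes the envelope formula with quadratic remainder, and Section 4 contains the main results. Section 5 shows that Theorem 11 fails for remainders of any larger order, for every infinite dimensional parameter space, and for every infinite dimensional objective space with a suitable order.

## 2. NOTATIONS AND PRELIMINARIES

Let $X,Y,Z,P$ be real Banach spaces. The spaces $Y$ and $Z$ are ordered by closed convex cones $Y_+$ and $Z_+$, and $Y_+$ is pointed. The case $Z_+=\{0\}$ is allowed. Given $X_0\subseteq X$, an open set $P_0\subseteq P$, and maps $f:X_0\to Y$ and $g:X_0\times P_0\to Z$, we consider
$$\operatorname{Min}f(x),\qquad x\in X_0,\quad g(x,p)\le0.\tag{$1_p$}$$
The program is *convex* if $X_0$, $f$ and $g(\cdot,p)$ are convex. It is *differentiable* if $X_0$ is open and $f$, $g(\cdot,p)$ are of class $C^1$. Differentials are Fréchet differentials unless otherwise stated.

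As in [2], $T$ is a continuous linear map of $Y$ onto a Banach lattice $W$. It is positive, meaning that $T(Y_+\setminus\{0\})\subseteq W_+\setminus\{0\}$, and there is a continuous projection $\pi$ onto $\operatorname{Ker}T$. Thus $y=\hat T^{-1}Ty+\pi y$ for all $y\in Y$. When $W=\mathbb R$ we write $\lambda$ for $T$ and call it a *weight*.

*Definition 1* — A feasible point $x_p$ is *$T$-optimal* if $Tf(x_p)\le Tf(x)$ for every feasible $x$. A *multiplier* for $x_p$ is a non-negative continuous linear map $L_p:Z\to W$ such that $L_pg(x_p,p)=0$ and, in the convex case,
$$Tf(x_p)\le Tf(x)+L_pg(x,p)\qquad(x\in X_0),\tag2$$
or, in the differentiable case,
$$T(df)_{x_p}+L_p\,\partial_xg(x_p,p)=0.\tag3$$
These are the Lagrange $T$-multipliers of [2].

*Definition 2* — A map $\varphi$ is *calm* at $p$ if $\|\varphi(p')-\varphi(p)\|=O(\|p'-p\|)$ as $p'\to p$. A map $\varphi$ defined on a subset of $\mathbb R^n$ has *approximate differential* $C$ at $\lambda$ if $\varphi(\lambda+h)=\varphi(\lambda)+Ch+o(|h|)$ as $\lambda+h\to\lambda$ within some measurable set of density one at $\lambda$.

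The approximate differential is unique, and it equals the ordinary differential when the latter exists.

Finite dimensional spaces carry a Euclidean norm and Lebesgue measure, and are identified with their duals when convenient. We use the density theorem, Rademacher's theorem and the area formula [5]. We also use the following facts. Recall that every monotone relation is contained in a maximal one.

*Theorem 3* — Let $\mathcal A$ be a maximal monotone relation in $\mathbb R^N$, for instance the subdifferential of a proper lower semicontinuous convex function.

(a) (Minty [14]) The map $(z,w)\mapsto z+w$ is a bijection of the graph of $\mathcal A$ onto $\mathbb R^N$, and its inverse is Lipschitz.

(b) (Mignot [11]; see also [1, Theorem 3.2]) For almost every $z$ in the domain of $\mathcal A$, the set $\mathcal A(z)$ consists of one point $w$, and there is a linear map $J$ such that $w'=w+J(z'-z)+o(|z'-z|)$ as $z'\to z$, uniformly in $w'\in\mathcal A(z')$.

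## 3. THE ENVELOPE THEOREM WITH QUADRATIC REMAINDER

In this section $T$ is fixed, a $T$-optimal solution $x_p$ is given for every $p\in P_0$, and $F(p)=f(x_p)$. We give three sufficient conditions for
$$TF(p')=TF(p)+L_p\,\partial_pg(x_p,p)(p'-p)+O(\|p'-p\|^2)\qquad(p'\to p).\tag4$$
The first two are quantitative forms of [2, Theorems 6 and 7].

*Theorem 4* — Let the programs be convex, with multipliers $L_{p'}$ that are calm at $p$. Suppose that $g(x_p,\cdot)$ is differentiable at $p$ and that
$$g(x,p')-g(x,p)-\partial_pg(x_p,p)(p'-p)=O(\|p'-p\|^2)\quad\text{for }x=x_p\text{ and }x=x_{p'}.\tag5$$
Then (4) holds.

PROOF : We use the two-sided estimate from the proof of [2, Theorem 6]. Apply (2) at $p$ with $x=x_{p'}$, and at $p'$ with $x=x_p$. Since $L_pg(x_{p'},p')\le0$ and $L_{p'}g(x_p,p)\le0$, we obtain
$$L_p\big(g(x_{p'},p')-g(x_{p'},p)\big)\le TF(p')-TF(p)\le L_{p'}\big(g(x_p,p')-g(x_p,p)\big).\tag6$$
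Both outer terms equal $L_p\partial_pg(x_p,p)(p'-p)+O(\|p'-p\|^2)$. In a Banach lattice $a\le b\le c$ implies $\|b\|\le\|a\|+\|c\|$, and (4) follows. ∎

Condition (5) holds, however the solutions behave, if $g(x,p)=g_1(x)+g_2(p)$ and $dg_2$ is locally Lipschitz.

*Theorem 5* — Let the programs be differentiable, and let $f$ and $g$ have Lipschitz differentials near $x_p$ and $(x_p,p)$ respectively. If the solutions $x_{p'}$ and their multipliers $L_{p'}$ are calm at $p$, then (4) holds.

PROOF : Put $\gamma=g(x_p,p)$ and $\gamma'=g(x_{p'},p')$. Since $L_p\gamma=L_{p'}\gamma'=0$,
$$(L_p-L_{p'})(\gamma'-\gamma)=L_p\gamma'+L_{p'}\gamma\le L_p\gamma'\le0.$$
Hence $L_p\gamma'=O(\|p'-p\|^2)$. Taylor's formula for $Tf+L_pg$ at $(x_p,p)$, together with (3), gives
$$TF(p')+L_p\gamma'=TF(p)+L_p\partial_pg(x_p,p)(p'-p)+O(\|p'-p\|^2),$$
which proves (4). ∎

The third condition concerns only the data.

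*Theorem 6* — Let $T=\lambda$ be a weight. Let $P=U\times Z$ with $U$ and $Z$ finite dimensional, let $P_0\subseteq U_0\times Z$ with $U_0\subseteq U$ open and convex, and let
$$g(x,(u,b))=G(x,u)-b.$$
Suppose that $X_0$, $f$ and all the maps $G(\cdot,u)$ are convex. Suppose also that $\partial_uG(x,\cdot)$ exists and is bounded and Lipschitz on $U_0$, with constants independent of $x\in X_0$. Then:

(a) A multiplier exists for every $p\in P_0$. Wherever $\lambda F$ is differentiable, the multiplier is unique and $d(\lambda F)_p=L_p\partial_pg(x_p,p)$.

(b) Formula (4) holds at almost every $p\in P_0$.

PROOF : For $(u,b)\in U_0\times Z$ put $v(u,b)=\inf\{\lambda f(x):x\in X_0,\ G(x,u)\le b\}$. This function is convex and non-increasing in $b$, and it equals $\lambda F$ on $P_0$. Hence, for $(u,b)\in P_0$, the function $v(u,\cdot)$ is continuous and subdifferentiable at $b$. By the definition of $v$, the multipliers at $(u,b)$ are exactly the negatives of its subgradients.

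We first show that $v$ is continuous on $P_0$. Let $p'=(u',b')\to p=(u,b)$. The point $x_{p'}$ is feasible for the parameter $(u,\,b'+G(x_{p'},u)-G(x_{p'},u'))$, whose second component tends to $b$. Therefore $\liminf v(p')\ge v(p)$.

For the opposite inequality take a small simplex with vertices $b_i$ and with $b$ in its interior, and put $x_i=x_{(u,b_i)}$. Then $x_i$ is feasible for $(u',b_i')$, where $b_i'=b_i+G(x_i,u')-G(x_i,u)$. For $p'$ near $p$, the point $b'$ lies in the convex hull of the $b'_i$, so $v(p')\le\max_iv(u,b_i)$. Shrinking the simplex gives $\limsup v(p')\le v(p)$.

It follows that the multipliers are locally bounded and have closed graph over $P_0$. If $v(u,\cdot)$ is differentiable at $b$, then $L_p$ is unique and $L_{p'}\to L_p$. The right-hand inequality in (6) then gives
$$v(p')-v(p)\le L_p\partial_pg(x_p,p)(p'-p)+o(|p'-p|),$$
and (a) follows.

To prove (b), fix a closed ball $D\subset P_0$. Let $U_1$ be its projection on $U$, and let $\rho$ bound the multipliers at points of $D$. Put $\Theta=\{\mu\in Z^*:\mu\ge0,\ |\mu|\le\rho\}\times U_1$. The gradient of $(\mu,u)\mapsto\mu G(x,u)$ is Lipschitz on $\Theta$ with a constant $c$ independent of $x$. Hence the functions
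$$\ell_x(w)=\tfrac c2|w|^2-\lambda f(x)-\mu G(x,u),\qquad w=(\mu,u),$$
are convex on $\Theta$. Let $\psi=\sup_x\ell_x$ on $\Theta$ and $\psi=+\infty$ elsewhere. This function is convex and lower semicontinuous.

For $p=(u,b)\in D$ put $\mu=L_p$, $w=(\mu,u)$ and $m=\mu\,\partial_uG(x_p,u)$. By (2), $\psi(w)=\ell_{x_p}(w)$, so $\psi$ is proper. For $w'=(\mu',u')\in\Theta$ we have $(\mu'-\mu)(b-G(x_p,u))\ge0$, and therefore
$$\psi(w')-\psi(w)\ge\langle cw-(G(x_p,u),m),w'-w\rangle\ge\langle cw-(b,m),w'-w\rangle.$$
Thus $s(p)=(\mu,u,b,m)$ belongs to the closed set
$$\Sigma=\{(\mu,u,b,m):c(\mu,u)-(b,m)\in\partial\psi(\mu,u)\}.$$

By Theorem 3(a), the linear map $\zeta=(c+1)(\mu,u)-(b,m)$ is a bi-Lipschitz bijection of $\Sigma$ onto $\mathbb R^N$, where $N=\dim P$. Let $\varphi:\mathbb R^N\to P$ send $\zeta$ to the components $(u,b)$ of the corresponding point of $\Sigma$. This map is Lipschitz. By Rademacher's theorem and the area formula, for almost every $p$ it has an invertible differential at every point of $\varphi^{-1}(p)$. By Fubini's theorem, $v(u,\cdot)$ is differentiable at $b$ for almost every $p=(u,b)\in P_0$. Fix $p\in\operatorname{int}D$ with both properties.

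The set $\{\tilde m:(L_p,u,b,\tilde m)\in\Sigma\}$ is convex, and it is mapped affinely and injectively into the discrete set $\varphi^{-1}(p)$. So it is a single point. Since $s$ is bounded on $D$, $\Sigma$ is closed and $L_{p'}\to L_p$, we conclude that $s(p')\to s(p)$ as $p'\to p$. The corresponding points $\zeta'\to\zeta$ satisfy $\varphi(\zeta')-\varphi(\zeta)=p'-p$. As $(d\varphi)_\zeta$ is invertible, $|\zeta'-\zeta|=O(|p'-p|)$. Hence $s$ is calm at $p$.

Write $s(p')=(\mu',u',b',m')$. Up to $O(|p'-p|^2)$, the left-hand side of (6) is $m'(u'-u)-\mu(b'-b)$ and the right-hand side is $m(u'-u)-\mu(b'-b)$. These differ by $O(|p'-p|^2)$, so (4) holds at $p$. The interiors of countably many balls $D$ cover $P_0$, which completes the proof. ∎

## 4. SENSITIVITY ANALYSIS

We now let the weight vary. Up to and including Remark 13, **$Y$ and $P$ are finite dimensional**, $\Lambda\subset Y^*$ is a non-empty open convex set of weights, and **$(1_p)$ has a $\lambda$-optimal solution $x_z$ for every $z=(\lambda,p)$ in $\Omega=\Lambda\times P_0$**. The choice of $x_z$ is arbitrary and need not be measurable.

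Put $F(z)=f(x_z)$ and $V(z)=\lambda F(z)$, and let $S(z)$ be the set of values of $f$ at all $\lambda$-optimal solutions of $(1_p)$. The function $V(\cdot,p)$ is concave, hence continuous, and
$$V(\lambda',p)\le V(z)+(\lambda'-\lambda)(y)\qquad(\lambda'\in\Lambda,\ y\in S(z)).\tag7$$
For $K\subseteq\Omega$ we write $K^p=\{\lambda:(\lambda,p)\in K\}$.

*Definition 7* — $E$ is the set of points $z=(\lambda,p)\in\Omega$ for which there is a (necessarily unique) $M(z)\in P^*$ such that
$$V(\lambda,p+q)=V(z)+M(z)q+O(|q|^2)\qquad(q\to0).$$

No uniformity in $z$ is required. Wherever (4) holds we have $z\in E$ and $M(z)=L_z\partial_pg(x_z,p)$.

*Lemma 8* — $E$ is a countable union of compact sets $K$ with the following property. There are a constant $c$ and an open ball $Q\subseteq P_0$ such that $K\subset\Lambda\times Q$ and
$$|V(\lambda,p')-V(z)-M(z)(p'-p)|\le c|p'-p|^2\qquad(z=(\lambda,p)\in K,\ p'\in Q).\tag8$$

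PROOF : Take $c\in\mathbb N$, an open ball $Q\subseteq P_0$, and closed balls $\Lambda_1\subset\Lambda$ and $Q_1\subset Q$, all with rational centres and radii. Let $K$ consist of the points $z\in E\cap(\Lambda_1\times Q_1)$ that satisfy $|M(z)|\le c$ and the inequality in (8) for all $p'\in Q$. These countably many sets cover $E$.

Suppose that $z_n=(\lambda_n,p_n)\in K$ tends to $z=(\lambda,p)$. We may assume that $M(z_n)$ converges. Taking $p'=p$ in (8) gives $V(\lambda_n,p)-V(z_n)\to0$, so $V(z_n)\to V(z)$. Since $V(\lambda_n,p')\to V(\lambda,p')$ for every $p'$, the inequality passes to the limit. Hence $z\in K$. ∎

In the next two lemmas $K$ is one of these sets.

*Lemma 9* — For almost every $z\in K$ we have $S(z)=\{F(z)\}$, and there are linear maps $A,B,C,D$ such that
$$y=F(z)+Ah+Bq+o(|h|+|q|),\qquad M(z')=M(z)+Ch+Dq+o(|h|+|q|)\tag9$$
as $z'=z+(h,q)\to z$ within $K$, uniformly in $y\in S(z')$. Moreover,
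$$h(Bq)=(Ch)(q)\qquad(h\in Y^*,\ q\in P).\tag{10}$$

PROOF : Let $z=(\lambda,p)$ and $z'=(\lambda',p')$ belong to $K$, and let $y\in S(z)$ and $y'\in S(z')$. We estimate $V(\lambda',p)+V(\lambda,p')-V(z)-V(z')$ from above by (7) and from below by (8). This does not require $(\lambda',p)$ or $(\lambda,p')$ to lie in $K$. The result is
$$(\lambda'-\lambda)(y-y')+(M(z')-M(z))(p'-p)+2c|p'-p|^2\ge0.$$
So the relation $z\mapsto\{(-y,M(z)+2cp):y\in S(z)\}$ is monotone on $K$. Theorem 3(b), applied to a maximal extension, gives the uniqueness assertion and (9) almost everywhere on $K$.

Let $z$ be such a point which is also a density point of $K$. Fix $h$, $q$ and an integer $n\ge1$. For small $t>0$ there is $\xi_t=o(t)$ such that all the points
$$z_{ij}=z+\xi_t+\tfrac tn(ih,jq),\qquad0\le i,j\le n,$$
lie in $K$. Indeed, for each $\varepsilon>0$, the vectors $\xi$ for which a given one of these points misses $K$ occupy a fraction of the ball $|\xi|\le\varepsilon t$ that tends to $0$ with $t$.

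Let $\Delta=V(z_{nn})-V(z_{0n})-V(z_{n0})+V(z_{00})$. By (7),
$$\tfrac tn\,h(F(z_{i+1,j}))\le V(z_{i+1,j})-V(z_{ij})\le\tfrac tn\,h(F(z_{ij})).$$
By (9), the two bounds differ by $(t/n)^2|h(Ah)|+o(t^2)$, and $F(z_{in})-F(z_{i0})=tBq+o(t)$. Summing over $i$ for $j=n$ and for $j=0$, we get
$$|\Delta-t^2h(Bq)|\le\tfrac{2t^2}n|h(Ah)|+o(t^2).$$
By (8), $V(z_{i,j+1})-V(z_{ij})$ differs from $\frac tnM(z_{ij})q$ by at most $c(t/n)^2|q|^2$. By (9), $M(z_{nj})-M(z_{0j})=tCh+o(t)$. Summing over $j$ for $i=n$ and for $i=0$, we get
$$|\Delta-t^2(Ch)(q)|\le\tfrac{2t^2}n\,c|q|^2+o(t^2).$$
Divide by $t^2$, let $t\to0$, and then let $n\to\infty$. This proves (10). ∎

The set $K$ may have empty interior, so we still have to control the optimal values outside it.

*Lemma 10* — Suppose that (9) holds at $z=(\lambda,p)\in K$ and that $\lambda$ is a density point of $K^p$. Then $|y-F(z)|=O(|z'-z|)$ as $z'\to z$ in $\Omega$, uniformly in $y\in S(z')$.

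PROOF : Let $r>0$ be small and let $|q|\le r$. Consider the concave function
$$w(h)=V(\lambda+h,p+q)-V(z)-h(F(z))-M(z)q.$$
Suppose that $\lambda+h\in K^p$ and $|h|=O(r)$. By (7), the number $V(\lambda+h,p)-V(z)-h(F(z))$ lies between $h(F(\lambda+h,p)-F(z))$ and $0$, so it is $O(r^2)$ by (9). By (8) and (9),
$$V(\lambda+h,p+q)-V(\lambda+h,p)=M(z)q+O(r^2).$$
Hence $w(h)=O(r^2)$ for these $h$, uniformly in $q$. In particular this holds for $h=0$.

Fix a simplex containing the ball $|h|\le3$ and scale it by $r$. By density, its vertices can be moved by $o(r)$ into $K^p-\lambda$. For small $r$ the new simplex contains the ball $|h|\le2r$. By concavity $w\ge-O(r^2)$ on that ball, and then $w(h)\le2w(0)-w(-h)\le O(r^2)$ there. So $|w|\le c_1r^2$ on the ball, with $c_1$ independent of $r$ and $q$.

If $|h|\le r$, $y\in S(\lambda+h,p+q)$ and $|k|=r$, then (7) gives
$$k(y-F(z))\ge w(h+k)-w(h)\ge-2c_1r^2.$$
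Therefore $|y-F(z)|\le2c_1r$. ∎

We can now prove the main result.

**Theorem 11** — Under the standing assumptions of this section, the following hold for almost every $z=(\lambda,p)\in E$. The exceptional set does not depend on the choice of solutions.

(a) All $\lambda$-optimal solutions of $(1_p)$ have the same objective vector, and $F$ is Fréchet differentiable at $z$, jointly in the weight and the parameter.

(b) $M(\cdot,p)$ has an approximate differential $\partial_\lambda M(z)$ at $\lambda$, and
$$h\big(\partial_pF(z)\,q\big)=\big(\partial_\lambda M(z)\,h\big)(q)\qquad(h\in Y^*,\ q\in P).\tag{11}$$
Moreover, $\lambda\,\partial_pF(z)=M(z)$.

In particular, suppose that the hypotheses of Theorem 4 or of Theorem 5 hold at each point of a measurable set $E_0\subseteq\Omega$. Then (a) and (b) hold almost everywhere on $E_0$, with $M(z)=L_z\partial_pg(x_z,p)$.

PROOF : It suffices to work in one set $K$ of Lemma 8. By the density theorem and Fubini's theorem, $\lambda$ is a density point of $K^p$ for almost every $(\lambda,p)\in K$. Let $K'$ be the set of such points at which the conclusions of Lemma 9 also hold. Then $K\setminus K'$ is null.

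For $j\ge1$ let $K_j$ be the set of $z\in K'$ such that
$$|y-F(z)|\le j|z'-z|\qquad\text{whenever }z'\in\Omega,\ |z'-z|<1/j,\ y\in S(z').$$
By Lemma 10, $K'=\bigcup_jK_j$. We finish as in the proof of Stepanov's theorem [5].

Almost every $z\in K_j$ is a density point of the closure of $K_j$. For such a point $z$, and for $z'=z+(h,q)\to z$ in $\Omega$, there are points $z''\in K_j$ with $|z''-z'|=o(|z'-z|)$. Every $y\in S(z')$ then satisfies $|y-F(z'')|\le j|z'-z''|$. Expanding $F(z'')$ by (9), we obtain
$$y=F(z)+Ah+Bq+o(|h|+|q|)$$
uniformly in $y\in S(z')$. This proves (a), with $\partial_pF(z)=B$.

Since $K^p$ has density one at $\lambda$, (9) shows that $C$ is the approximate differential of $M(\cdot,p)$. So (11) is (10). The identity $\lambda\partial_pF=M$ follows by differentiating $V=\lambda F$ in $p$. For the final assertion, note that $E_0\subseteq E$ and that $\lambda$ is a density point of $E_0^p$ for almost every $(\lambda,p)\in E_0$. ∎

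*Corollary 12* — Suppose in addition that the data are as in Theorem 6. Then, for almost every $z=(\lambda,u,b)\in\Omega$, the optimal vector and the multiplier $L_z$ are unique, $F$ is differentiable at $z$, and
$$h\circ\partial_uF(z)=\partial_\lambda\big[L_z\,\partial_uG(x_z,u)\big]h\quad(h\in Y^*),\qquad\partial_bF(z)=-R.$$
Here $R:Z\to Y$ is defined by $h\circ R=(\partial_\lambda L_z)h$, and it satisfies $\lambda R=L_z$. The differentials in $\lambda$ are approximate ones.

PROOF : The set $E$ is measurable by Lemma 8. By Theorem 6(b) and Fubini's theorem it has full measure in $\Omega$. By Theorem 6(a), at every point of $E$ the multiplier is unique and $M(z)=(L_z\partial_uG(x_z,u),-L_z)$. Now apply Theorem 11. ∎

*Remark 13* : Taking $h=\lambda$ in (11) gives the scalar envelope formula. The other functionals $h$ determine $\pi\partial_pF$. The multiplier constructed in [2, Proposition 10] is $R_p=\hat T^{-1}L_p-e^*(\cdot)\,\pi F(p)$, where $e^*(e)=1$. By Theorem 11, at almost every point of $E$ it is differentiable in $p$ as soon as $L_p$ is. Thus the part of the hypothesis of [2, Theorem 12] that concerns $\operatorname{Ker}T$ is redundant almost everywhere on $E$.

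A one-term formula such as $\partial_bF=-R$ is obtained in [2, Remark 13] when $T$ is an isomorphism. Corollary 12 provides one for scalar weights.

An exceptional set cannot be avoided. If $X_0=[0,1]$, $f(x)=(x,-x)$, $g=0$ and $\lambda=(1,1)$, then every choice of $x_p$ is optimal, with multiplier $0$.

We return to arbitrary Banach spaces $Y$, $P$ and to a lattice valued $T$. The same formula then holds at a prescribed point, provided the multiplier term is jointly differentiable there.

*Theorem 14* — Let $x_p$ be $T$-optimal for each $p\in P_0$, and put $F(p)=f(x_p)$. Let $\lambda=w^*T$, where $w^*\in W^*$ is non-negative. For $k\in(\operatorname{Ker}T)^*$ let $v(k,p)$ be the infimum of $(\lambda+k\pi)f$ over the feasible set of $(1_p)$. Suppose that:

(i) $TF$ is differentiable at $p_0$, with differential $L_{p_0}\partial_pg(x_{p_0},p_0)$.

(ii) Near $(0,p_0)$ the function $v$ is finite and differentiable in $p$, and $m=\partial_pv$ is differentiable at $(0,p_0)$.

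(iii) $v(k,p_0)\ge(\lambda+k\pi)F(p_0)-c\|k\|^2$ for some $c\ge0$ and all small $k$.

Then $F$ is differentiable at $p_0$ and
$$(dF)_{p_0}\,q=\hat T^{-1}L_{p_0}\partial_pg(x_{p_0},p_0)\,q+Bq,$$
where $Bq\in\operatorname{Ker}T$ is determined by $k(Bq)=(\partial_km(0,p_0)k)(q)$ for all $k$.

PROOF : We may assume that $\operatorname{Ker}T\ne\{0\}$. The last identity defines a bounded linear map $B:P\to(\operatorname{Ker}T)^{**}$. As in Young's theorem on mixed derivatives, the mean value theorem and (ii) give, for some $\theta\in(0,1)$,
$$\begin{aligned}\Delta&:=v(k,p_0+q)-v(0,p_0+q)-v(k,p_0)+v(0,p_0)\\&=\big(m(k,p_0+\theta q)-m(0,p_0+\theta q)\big)q=\langle Bq,k\rangle+o(\|k\|+\|q\|)\,\|q\|.\end{aligned}$$
We have $v(0,p)=\lambda F(p)$ and $v(k,p)\le(\lambda+k\pi)F(p)$. Together with (iii), these give
$$\Delta\le k\big(\pi F(p_0+q)-\pi F(p_0)\big)+c\|k\|^2.$$
Fix $\varepsilon>0$ and let $k$ range over the sphere $\|k\|=\varepsilon\|q\|$. We obtain
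$$\|\pi F(p_0+q)-\pi F(p_0)-Bq\|\le c\varepsilon\|q\|+o(\|q\|).$$
Since $\varepsilon$ is arbitrary, $B$ is the differential of $\pi F$. It takes its values in $\operatorname{Ker}T$, because this space is closed in its bidual. Finally, use (i) and $F=\hat T^{-1}TF+\pi F$. ∎

Where Theorem 4, Theorem 5 or [2, Theorems 6 and 7] apply, they give (i) and identify $m$ with the multiplier term $L\partial_pg$. Condition (iii) concerns only the unperturbed program. It holds if the infimum $v(k,p_0)$ is attained at an objective vector $y_k$ with $\|y_k-F(p_0)\|=O(\|k\|)$, because $\lambda y_k\ge\lambda F(p_0)$.

## 5. EXAMPLES

Consider first the control problem of [2, Section 5], with finitely many of the parameters $p_t$ allowed to vary. For a weight $(\alpha,\beta)$ with $e^4<\beta/\alpha<e^5$, the multiplier term is
$$Mq=-\alpha\sum_{t\ge5}q_te^{-t}-\beta\sum_{t\le4}q_te^{-2t}.$$
Its gradient in $(\alpha,\beta)$ is the vector $(dF)_p\,q$ found in formula (12) of [2], in agreement with (11).

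The remaining examples show the limits of Theorem 11. All of them are convex programs with unique optimal solutions.

*Example 15* (the quadratic order is sharp) — Let $\omega:(0,1]\to[1,\infty)$ be non-increasing, with $\omega(t)\to\infty$ as $t\to0$. There is a program with two objectives and one parameter, whose multipliers do not depend on $p$, such that (4) and (5) hold everywhere with remainder $O(|q|^2\omega(|q|))$, where $q=p'-p$. Nevertheless $F(\lambda,\cdot)$ is nowhere differentiable, for every $\lambda\in\Lambda$.

PROOF : Choose $\varepsilon_k>0$ with $\varepsilon_1\le1/32$, $\varepsilon_{k+1}\le\varepsilon_k/32$ and $\omega(\varepsilon_k)\ge16^k$. Put
$$\theta_k=\frac{8^{-k}s+p}{\varepsilon_k},\qquad v(s,p)=-s^2+\sum_{k\ge1}16^k\varepsilon_k^2\sin\theta_k.$$
Then $\partial_s^2v\le-2+\sum4^{-k}<0$. For $\varepsilon_{n+1}<|q|\le\varepsilon_n$ we have
$$|v(s,p+q)-v(s,p)-\partial_pv(s,p)q|\le|q|\sum_k16^k\min(|q|,2\varepsilon_k)\le66\cdot16^nq^2\le66\,q^2\omega(|q|).$$

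Take $X_0=Y=\mathbb R^2$ and $Z=C[1,2]$ with the usual orders. Let $P_0=\mathbb R$, $f(x)=x$, and
$$g(x,p)(s)=v(s,p)-x_1-sx_2,\qquad\Lambda=\{r(1,s):r>0,\ 1<s<2\}.$$
By concavity, the only optimal solution for $\lambda=r(1,s)$ is $(v-s\partial_sv,\ \partial_sv)$. Evaluation at $s$, multiplied by $r$, is a multiplier. The stated remainder estimates follow from the bound above.

The second component of $F(\lambda,\cdot)$ is the bounded function $\varphi(p)=-2s+\sum2^k\varepsilon_k\cos\theta_k$. We use the standard argument for lacunary series. Let $\chi$ be a Schwartz function such that $\tau\mapsto\int\chi(t)e^{i\tau t}dt$ is supported in $(1/2,2)$ and equals $1$ at $\tau=1$. Then
$$\Big|\int\big(\varphi(p+\varepsilon_nt)-\varphi(p)\big)\chi(t)\,dt\Big|=2^{n-1}\varepsilon_n.$$
If $\varphi$ were differentiable at $p$, the left-hand side would be $O(\varepsilon_n)$, a contradiction. ∎

For the dimension restrictions we need functions whose pure second derivatives are small and whose mixed ones are large. We build them by adding oscillations of rapidly increasing frequency, a device that goes back to Nash [16]. Let $I=(-1,1)$.

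*Lemma 16* — For each $\eta\in(0,1)$ there are an integer $N$ and a smooth function $u(s,\xi)$ on $\mathbb R\times\mathbb R^N$, with bounded derivatives of all orders, such that:

(i) $|u|$, $|\nabla u|$, $|\partial_s^2u|$ and the operator norm of $\partial^2_\xi u$ are at most $\eta$ everywhere.

(ii) For every $\xi$, the set $\{s\in I:|\nabla_\xi\partial_su(s,\xi)|<1/\eta\}$ has measure at most $\eta$.

PROOF : Let $m$ be a positive integer and $N=m^3$. Let $n_1<\dots<n_N$ be positive integer multiples of the number $\pi$. Put
$$\theta_k=n_k(s+m\xi_k),\qquad S_k=\sum_{i\le k}\sin\theta_i,\qquad c_k=\cos(S_{k-1}/m^2),$$
$$u_0=-\sum_{k=1}^N\frac{c_k\sin\theta_k}{m^2n_k^2}.$$
Consider the derivatives of order at most two of the $k$th summand. Every term in which $\sin\theta_k$ is differentiated at most once is bounded by $1/n_k$ times a constant depending only on $m,n_1,\dots,n_{k-1}$. Choosing the $n_k$ successively large, we get $|u_0|,|\nabla u_0|\le1$ and, with errors of norm at most $1$,
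$$\partial_s^2u_0\approx m^{-2}\sum_kc_k\sin\theta_k,\qquad\partial_\xi^2u_0\approx\operatorname{diag}(c_k\sin\theta_k),\qquad\nabla_\xi\partial_su_0\approx m^{-1}(c_k\sin\theta_k)_k.$$
In particular $\|\partial^2_\xi u_0\|\le2$. By Taylor's formula, $m^{-2}c_k\sin\theta_k$ differs from $\sin(S_k/m^2)-\sin(S_{k-1}/m^2)$ by at most $m^{-4}$. These differences telescope, so $|\partial_s^2u_0|\le3$.

Next, since $1-c_k^2\le m^{-4}S_{k-1}^2$,
$$\sum_kc_k^2\sin^2\theta_k\ge\frac N2-\delta,\qquad\text{where }\ \delta=\frac12\Big|\sum_k\cos2\theta_k\Big|+m^{-4}\sum_kS_{k-1}^2.$$
For fixed $\xi$, each of the systems $(\sin\theta_k)$ and $(\cos2\theta_k)$ is orthonormal in $L^2(I)$. Hence $\int_I\delta\,ds\le\sqrt N+N^2/m^4\le2N/m$. Outside a subset of $I$ of measure at most $8/m$ we therefore have $\delta\le N/4$, and so $|\nabla_\xi\partial_su_0|\ge\sqrt m/2-1$. For large $m$ the function $u=\eta u_0/3$ has the required properties. ∎

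*Example 17* (both dimension restrictions are needed) — In each of the following cases there is a convex program whose parameter is the right-hand side and whose multipliers are Lipschitz and of class $C^1$ in $p$. In particular, Theorem 4 applies at every point.

(a) $P$ is any infinite dimensional Banach space and $Y=\mathbb R^2$. For every $p\in P$ and almost every $\lambda\in\Lambda$, the map $F(\lambda,\cdot)$ is not Gâteaux differentiable at $p$.

(b) $Y$ is any infinite dimensional Banach space, with a suitable cone, and $P_0=I$. For every $\lambda$ in an open set $\Lambda$ of weights, $F(\lambda,\cdot)$ is non-differentiable at almost every $p\in I$.

PROOF : *The program.* Up to isomorphism we may write $Y=\mathbb R\times Y_1$. Put
$$Y_+=\{(t,y):t\ge\|y\|\},\qquad\Lambda=\{r(1,\sigma):r>0,\ \sigma\in Y_1^*,\ \|\sigma\|<1\}.$$
Let $v(\sigma,p)$ be concave in $\sigma$, convex in $p$ and differentiable in each variable, with $\partial_\sigma v\in Y_1$. Take $Z=P$, $Z_+=\{0\}$ and
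$$X_0=\{(t,y,a)\in Y\times P:\ t+\sigma(y)\ge v(\sigma,a)\text{ whenever }\|\sigma\|<1\},$$
$$f(t,y,a)=(t,y),\qquad g((t,y,a),p)=a-p.$$
This program is convex. For $\lambda=r(1,\sigma)$ its only optimal solution has $y=\partial_\sigma v(\sigma,p)$ and $t=v(\sigma,p)-\sigma(y)$. By convexity in $p$, the functional $-r\,\partial_pv(\sigma,p)$ is a multiplier. It remains to construct $v$.

*An auxiliary function.* Let $H$ be an infinite dimensional Banach space. Given $\eta_j$, take $u_j$ and $N_j$ from Lemma 16. Dvoretzky's theorem [4] provides a linear map $J_j:\mathbb R^{N_j}\to H$ with $|\xi|/2\le\|J_j\xi\|\le|\xi|$. For $s\in\mathbb R$ and $\tau\in H^*$ put
$$b_j(s,\tau)=J_j\nabla_\xi\partial_su_j(s,J_j^*\tau)\in H.$$
This map is bounded and Lipschitz. Let $\beta_j=\sup\|b_j\|$. Choose $\rho_j\in(0,1/j]$ so that $b_j$ changes by at most $1$ when either variable moves by at most $\rho_j$. Starting with $\eta_1=1/8$, choose $\eta_{j+1}\le\min(\eta_j/2,\rho_j/4)$ successively so small that, for all $j$,
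$$\frac1{4\eta_j}-1-\sum_{i<j}\beta_i\ge j,\qquad2\sum_{i>j}\eta_i\le\rho_j.\tag{12}$$
Define
$$w(s,\tau)=\sum_ju_j(s,J_j^*\tau),\qquad\kappa(\tau)=\sum_j\eta_j|J_j^*\tau|^2.$$
By Lemma 16(i), $w$ is of class $C^1$ with bounded differential. In each variable separately it is of class $C^2$ with bounded second differential. Moreover $|\partial_s^2w|\le1$, the functions $\kappa\pm w(s,\cdot)$ are convex, and their differentials belong to $H$. By Lemma 16(ii) and the Borel–Cantelli lemma, for every $\tau$ and almost every $s\in I$,
$$\|b_j(s,\tau)\|\ge\frac1{2\eta_j}\qquad\text{for all large }j.\tag{13}$$

*Case (b).* Take $H=Y_1$ and $v(\sigma,p)=p^2-\kappa(\sigma)+w(p,\sigma)$. Up to a term independent of $p$, the second component of $F(\lambda,\cdot)$ is
$$\varphi(p)=\sum_iJ_i\nabla_\xi u_i(p,J_i^*\sigma).$$
Suppose that (13) holds at $(p,\sigma)$, and let $j$ be large. Between $p$ and $p+\rho_j$, the $j$th term changes in norm by at least $\rho_j(1/(2\eta_j)-1)$. The earlier terms change by at most $\rho_j\sum_{i<j}\beta_i$, and the later ones by at most $2\sum_{i>j}\eta_i$. By (12), $\|\varphi(p+\rho_j)-\varphi(p)\|\ge(j-1)\rho_j$. So $\varphi$ is not differentiable at $p$.

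*Case (a).* Take $Y_1=\mathbb R$ and $H=P^*$, regard $P$ as a subspace of $H^*$, and put $v(s,p)=-s^2+\kappa(p)+w(s,p)$. Up to a constant, the second component of $F(\lambda,\cdot)$ is the bounded continuous function $\varphi=\partial_sw(s,\cdot)$.

Suppose that (13) holds at $(s,p)$ and that $\varphi$ is Gâteaux differentiable at $p$. The closed sets
$$\{q:\|q\|\le1,\ |\varphi(p+tq)-\varphi(p)|\le nt\text{ for }0<t\le1\},\qquad n\in\mathbb N,$$
cover the unit ball. By Baire's theorem one of them, with index $n$ say, contains a closed ball with centre $q_0$ and radius $\varepsilon>0$.

For large $j$ choose a unit vector $e_j\in P$ with $b_j(s,p)(e_j)\ge1/(4\eta_j)$. The segment from $p+\rho_jq_0$ to $p+\rho_j(q_0+\varepsilon e_j)$ stays within distance $\rho_j$ of $p$. Splitting the series as in case (b) and using (12), we obtain
$$2n\rho_j\ge\varphi\big(p+\rho_j(q_0+\varepsilon e_j)\big)-\varphi(p+\rho_jq_0)\ge(\varepsilon j-1)\rho_j.$$
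This is impossible for large $j$. ∎

## REFERENCES

1. G. Alberti and L. Ambrosio, *Math. Z.* **230** (1999), 259-316.
2. A. Balbás, F. J. Fernández and P. Jiménez Guerra, *Indian J. pure appl. Math.* **26** (1995), 1035-47.
3. N. X. D. Bao and T. H. Cao, *Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints*, arXiv:2606.28965.
4. A. Dvoretzky, in *Proc. Internat. Sympos. Linear Spaces*, Jerusalem, 1961, 123-60.
5. H. Federer, *Geometric Measure Theory*, Springer, Berlin, 1969.
6. A. V. Fiacco, *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*, Academic Press, New York, 1983.
7. F. García and M. A. Melguizo Padial, *J. Global Optim.* **63** (2015), 757-75.
8. F. García-Castaño and M. A. Melguizo Padial, *Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed closed convex processes*, arXiv:2401.07536.
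9. P. Jiménez Guerra, M. A. Melguizo and M. J. Muñoz-Bouzo, *J. Math. Anal. Appl.* **372** (2010), 197-207; corrigendum by F. García, M. A. Melguizo Padial and M. J. Muñoz-Bouzo, *ibid.* **423** (2015), 834-40.
10. J. Klemenc and A. Scagliotti, *Trade-off invariance for weighted scalarizations in multi-objective optimization*, arXiv:2606.24493.
11. F. Mignot, *J. Funct. Anal.* **22** (1976), 130-85.
12. P. Milgrom and I. Segal, *Econometrica* **70** (2002), 583-601.
13. E. Minguzzi, *The equality of mixed partial derivatives under weak differentiability conditions*, arXiv:1309.5841.
14. G. J. Minty, *Duke Math. J.* **29** (1962), 341-46.
15. V. Mykhaylyuk and A. Plichko, *On a problem of Mazur from "The Scottish Book" concerning second partial derivatives*, arXiv:1508.06909.
16. J. Nash, *Ann. of Math.* **60** (1954), 383-96.
17. R. T. Rockafellar, *Proc. Sympos. Pure Math.* **18**, Part 1 (1970), 241-50.
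18. R. T. Rockafellar, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **2** (1985), 167-84.
19. P. A. Samuelson, *Rev. Econom. Stud.* **21** (1953), 1-20.
20. T. Tanino, *J. Optim. Theory Appl.* **56** (1988), 479-99.
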